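\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\NN}{{\cal N}}
\newcommand{\K}{{\cal K}}
\newcommand{\JJ}{{\cal J}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ep}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\operatorname{Id}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal maps and the Monge--Amp\`ere equation for Lorentzian costs without a chronology assumption}
\author{Claude}
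\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study optimal transport on a globally hyperbolic spacetime when part or all of the mass moves at the speed of light. For an absolutely continuous initial measure we prove that the monotone optimal coupling is unique and induced by a map, and that the densities along the displacement interpolation satisfy a Monge--Amp\`ere equation. On light rays this is Raychaudhuri's equation. It holds even though the optimal map may fail to be approximately differentiable almost everywhere. The proof replaces $C^{1,1}$ dual potentials by intrinsic Lipschitz graphs in the contact manifold of light rays. As consequences, McCann's entropy inequality extends to causally related measures, and the null energy condition is equivalent to convexity of the spacetime entropy between measures at Lorentz--Wasserstein distance zero.
\end{abstract}

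\section{Introduction}

Throughout, $(M,g)$ is a smooth globally hyperbolic spacetime of dimension $n\geq3$ and signature $(-,+,\dots,+)$, with volume measure $\vol$ and time separation $d$. We fix a complete Riemannian metric $h$ and, following \cite{BS}, a smooth function $\tau:M\to\R$ with
\begin{align}
d\tau(v)\geq\max\{|v|_h,2|v|_g\}\quad\text{for all future-directed causal }v,\label{splitting}
\end{align}
where $|v|_g:=\sqrt{|g(v,v)|}$. The causal and chronological relations are denoted by $J^+$ and $I^+$, or by $\leq$ and $\ll$. We write $x<y$ if $x\leq y$ and $x\neq y$. A pair $(x,y)$ is \emph{lightlike} if $x<y$ and $d(x,y)=0$.

We treat the cost function of Metsch \cite{M1,M2} and the cost functions of McCann \cite{McCann} and Mondino--Suhr \cite{MS}. On $J^+$ they are
\[
c_*(x,y):=\big(\tau(y)-\tau(x)-d(x,y)\big)^2,\qquad c_q(x,y):=-\tfrac1q\,d(x,y)^q\quad(0<q<1),
\]
and off $J^+$ they equal $+\infty$. The cost $c$ and the Borel probability measures $\mu_0,\mu_1$ will always satisfy one of the following.
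\begin{enumerate}
\item[(A)] $c=c_*$, and some coupling of $\mu_0$ and $\mu_1$ has finite cost.
\item[(B)] $c=c_q$, the measures have compact support, and they admit a \emph{causal} coupling, that is, one concentrated on $J^+$.
\end{enumerate}
A \emph{minimizer} is a curve $\gamma:[0,1]\to M$ which is constant or traces a maximizing causal geodesic. It is parametrized so that $d\tau(\dot\gamma)-|\dot\gamma|_g$ is constant in case (A), and affinely in case (B). Let $\Gamma$ be the space of minimizers and $e_t(\gamma):=\gamma(t)$. A probability measure $\Pi$ on $\Gamma$ is a \emph{dynamical optimal coupling} if $\pi:=(e_0,e_1)_\#\Pi$ minimizes $\int c\,d\pi$ among the couplings of $\mu_0$ and $\mu_1$. Its \emph{displacement interpolation} is $\mu_t:=(e_t)_\#\Pi$.

Metsch \cite{M2} proved, by adapting a method of Bernard \cite{Bernard}, that the dual problem between two intermediate measures has a $C^{1,1}_{loc}$ solution; see also \cite{M4}. In particular the velocity of the transport is a locally Lipschitz vector field at intermediate times. He assumes that the original dual problem is solvable and that $\pi(I^+)=1$. The second condition also underlies the Jacobian calculus of \cite{McCann,MS} and the uniqueness theorem \cite[Theorem 7.1]{McCann}. It is a condition on the unknown coupling, and it can fail for very simple data, such as a measure on Minkowski space and its translate by a null vector. Moreover, mass moving along light rays obstructs the existence of dual solutions \cite{KS,M1,M3}, so that there is no potential to differentiate. Our aim is to develop the second order theory without either assumption.

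The cost $c_q$ does not see rearrangements along a light ray, so we have to fix their order.

\begin{definition}
An optimal coupling is \emph{monotone} if it is concentrated on a set containing no \emph{nested} pairs, meaning pairs $(x,y),(x',y')$ with $d(x,y)=0$ and $x<x'\leq y'<y$. A dynamical optimal coupling $\Pi$ is monotone if $(e_0,e_1)_\#\Pi$ is.
\end{definition}

In case (A) every optimal coupling is monotone (Lemma \ref{existence}). Our main result is the following.

\begin{theorem}\label{main}
Assume (A) or (B), and let $\mu_0=\rho_0\vol$.
\begin{enumerate}[(i)]
\item There is exactly one monotone dynamical optimal coupling $\Pi$. It is the image of $\mu_0$ under a Borel map $x\mapsto\gamma_x$ with $\gamma_x(0)=x$.
\item For $\Pi$-a.e.\ $\gamma$ there is a smooth function $\JJ_\gamma$ on $[0,1]$, positive on $[0,1)$, with the following property. For every $t\in[0,1)$, and also for $t=1$ if $\mu_1$ is absolutely continuous, we have $\mu_t=\rho_t\vol$ and
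\begin{align}
\rho_t(\gamma(t))\,\JJ_\gamma(t)=\rho_0(\gamma(0))\quad\text{for $\Pi$-a.e. }\gamma.\label{MA}
\end{align}
\item If $\gamma$ is constant, then $\JJ_\gamma=1$. If $\gamma$ is timelike, then $\JJ_\gamma(t)$ is the approximate Jacobian of $x\mapsto\gamma_x(t)$ at $\gamma(0)$. If $\gamma$ is lightlike and $\lambda(t)$ is an affine parameter along it with $\lambda(0)=0$, then
\begin{align}
\JJ_\gamma(t)=(1-t+\kappa t)\,\frac{\dot\lambda(t)}{\dot\lambda(0)}\,\det A(\lambda(t)).\label{nullJ}
\end{align}
Here $\kappa=\kappa_\gamma\geq0$, and $A=A_\gamma$ is a matrix solution of the Jacobi equation in a parallel orthonormal frame of the screen bundle $\dot\gamma^\perp/\R\dot\gamma$, with $A(0)=\Id$ and $A'(0)$ symmetric.
\end{enumerate}
\end{theorem}

This is a Lorentzian counterpart of the change of variables formula of Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite{CMS}. By \eqref{nullJ}, the lightlike part of the transport obeys Raychaudhuri's equation without twist, as if it came from a smooth foliation by null hypersurfaces.

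For the application to curvature, write $E(t):=\int\rho_t\log\rho_t\,d\vol$. Call two compactly supported measures \emph{null related} if they admit a causal coupling and no causal coupling charges $I^+$. This says that their Lorentz--Wasserstein distance is zero. For such measures, the interpolation given by Theorem \ref{main} in case (B) depends neither on $q$ nor on $\tau$.

\begin{theorem}\label{entropy}
Consider case (B).
\begin{enumerate}[(i)]
\item Let $\mu_0,\mu_1$ be absolutely continuous with finite entropy. Then $E$ is continuous on $[0,1]$, has a locally absolutely continuous derivative on $(0,1)$, and satisfies
\begin{align}
E''(t)\geq\frac{E'(t)^2}{N}+\int_\Gamma\Ric(\dot\gamma(t),\dot\gamma(t))\,d\Pi(\gamma)\quad\text{for a.e. }t\label{convex}
\end{align}
with $N=n$. If $\mu_0,\mu_1$ are null related, then \eqref{convex} holds with $N=n-1$.
\item The following are equivalent: $\Ric(v,v)\geq0$ for every null vector $v$; the function $e^{-E/(n-1)}$ is concave for every null related pair as in (i); the function $E$ is convex for every such pair.
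\end{enumerate}
\end{theorem}

If $\Ric(v,v)\geq K|v|_g^2$ on timelike vectors, the last term in \eqref{convex} is at least $K\int d^2\,d\pi$. We thus obtain McCann's inequality \cite[(14)]{McCann} with no separation or chronology assumption. Part (ii) is the lightlike analogue of the characterization of the strong energy condition in \cite{McCann,MS}, on the same space of measures and with the same entropy.

One might try to prove \eqref{MA} by showing that the transport is Lipschitz on large sets, as it is in the timelike case. This is impossible.

\begin{theorem}\label{example}
On three-dimensional Minkowski space there are null related measures, with densities that are continuous and positive on their supports, such that the optimal map $x\mapsto\gamma_x(1)$ is not Lipschitz on any set of positive $\mu_0$-measure. It is therefore approximately differentiable only on a $\mu_0$-null set. For every $t$, the direction of the transport is not Lipschitz on any set of positive $\mu_t$-measure.
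\end{theorem}

We now describe the closest earlier work on lightlike transport. For the cost $-d$, Suhr \cite{Suhr} showed that the direction of the transport is $\frac12$-H\"older at intermediate times. For the same cost, and allowing light rays, Kell and Suhr \cite{KS} constructed optimal maps and proved uniqueness and absolute continuity of the interpolation for achronal targets. Theorem \ref{main}(i) is a counterpart of these results for $c_*$ and $c_q$, and removes the additional hypotheses of \cite[Corollary 1.5]{M1} and \cite[Corollary 1.4]{M3} as far as existence and uniqueness are concerned. In normed spaces, absolute continuity along rays whose directions need not be Lipschitz was proved by Caravenna \cite{Caravenna}. Our main contribution is the exact formula \eqref{nullJ}.

Inside a single null hypersurface, Raychaudhuri's equation holds almost everywhere even for rough horizons \cite{CDGH}. Ketterer \cite{Ketterer} and Cavalletti, Manini and Mondino \cite{CMM} characterized the null energy condition by transport inside smooth null hypersurfaces. Their measures are singular with respect to $\vol$. In our situation no hypersurface is given, and the difficulty lies in the direction transverse to the wave fronts.

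The idea of the proof is to work in the space $\NN$ of light rays, which is a contact manifold \cite{Low} and hence looks locally like a Heisenberg group. A chain argument from \cite{BPP,KS} shows that the light rays of an optimal coupling admit no chronological cycle. We prove that every family with this property is locally an \emph{intrinsic Lipschitz graph} in the Heisenberg group. This is the statement that replaces intermediate $C^{1,1}$ regularity. The Rademacher theorem of Vittone \cite{Vittone} (due to \cite{FSSC} when $n=3$) then gives a derivative for the scaling of Penrose's plane wave limit \cite{Penrose}: $\delta$ along the wave front and $\delta^2$ across it. The ordinary transverse derivative need not exist. However, the contact form is conserved along a ray, so the differential of the transport is formally block triangular and the missing entries do not contribute to its determinant. We make this rigorous by a covering argument with thin plates.

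Section 2 collects the facts we need about minimizers. In Section 3 we prove the intrinsic Lipschitz estimate, and in Section 4 the area formula for families of light rays. Theorems \ref{main}, \ref{entropy} and \ref{example} are proved in Section 5. The appendix contains Vittone's theorem and the classical arguments for timelike curves.

\section{The Lagrangians}

On the future causal cone let $L(v):=(d\tau(v)-|v|_g)^2$ in case (A) and $L(v):=-|v|_g^q/q$ in case (B). We use the following known facts; see \cite[Section 2]{M2} for (A) and \cite[Sections 2 and 3]{McCann} for (B).
\begin{enumerate}
\item[(L1)] The action $\int_0^1L(\dot\gamma)\,dt$ of a causal curve is at least $c(\gamma(0),\gamma(1))$. In case (A) equality holds exactly for minimizers. In case (B) it holds exactly for maximizing curves with constant $|\dot\gamma|_g$.
\item[(L2)] On timelike vectors $L$ is smooth and $L_{vv}$ is positive definite. Timelike minimizers are orbits of the Euler--Lagrange flow. The cost $c$ is locally semiconcave on $I^+$. If $\gamma$ is a timelike minimizer from $x$ to $y$, then $-L_v(\dot\gamma(0))$ is a superdifferential of $c(\cdot,y)$ at $x$.
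\item[(L3)] The map $(e_0,e_1):\Gamma\to J^+$ is onto and proper, and uniform convergence in $\Gamma$ implies $C^1$ convergence.
\end{enumerate}
For (L3) in case (B), including light rays, note that causal curves between two compact sets stay in a compact set and have bounded $h$-length by \eqref{splitting}. The geodesic equation gives $|\frac d{dt}\log|\dot\gamma|_h|\leq C|\dot\gamma|_h$, so their velocities are bounded as well.

By (L3) and measurable selection, every optimal coupling comes from a dynamical one. We also use that a causal curve with a corner joins chronologically related points, and that $x\leq x'\ll y'\leq y$ implies $x\ll y$; see \cite{BEE}.

By \cite[Theorem 6.1.4]{AGS}, an optimal coupling of finite cost for a lower semicontinuous cost with values in $[0,\infty]$ is concentrated on a \emph{cyclically monotone} Borel set. This means that
\begin{align}
\sum_{i=1}^k\big(c(x_{i+1},y_i)-c(x_i,y_i)\big)\geq0\qquad(x_{k+1}:=x_1)\label{CM}
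\end{align}
for any pairs $(x_i,y_i)$ from the set. The theorem applies to $c_q$ on the compact supports after adding a constant.

\begin{lemma}\label{existence}
A monotone optimal coupling exists. In case (A), every optimal coupling is monotone.
\end{lemma}
\begin{proof}
Optimal couplings form a nonempty compact set. For nested pairs $(x,y),(x',y')$, all time separations between the four points vanish. Exchanging the targets keeps both pairs causal and lowers the sum of the squared increments of $\tau$ by $2(\tau(x')-\tau(x))(\tau(y)-\tau(y'))>0$. Together with \eqref{CM} this settles case (A).

In case (B), let $\pi$ minimize $\int(\tau(y)-\tau(x))^2d\pi$ among optimal couplings, and let $\pi'$ be its restriction to $\{d=0\}$. Replacing $\pi'$ by any causal coupling of its marginals yields another optimal coupling. Hence $\pi'$ is optimal for the cost that equals $(\tau(y)-\tau(x))^2$ on $J^+$ and $+\infty$ elsewhere. Cyclical monotonicity for this cost excludes nested pairs.
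\end{proof}

\begin{lemma}\label{crossing}
Let $G\subseteq\Gamma$ be a set whose pairs of endpoints form a cyclically monotone set without nested pairs. Then $e_t$ is injective on $G$ for $0<t<1$.
\end{lemma}
\begin{proof}
Let $\gamma(t)=\eta(t)$, and form the two curves that switch between $\gamma$ and $\eta$ at time $t$. Their total action is that of $\gamma$ and $\eta$, so by \eqref{CM} both give equality in (L1). In case (A), and in case (B) if one of the curves is timelike, they are therefore smooth. Thus $\dot\gamma(t)=\dot\eta(t)$ and $\gamma=\eta$. In the remaining case they are maximizing curves of length zero, so $\dot\gamma(t)$ and $\dot\eta(t)$ are proportional. If these vectors were different, the endpoints of $\gamma$ and $\eta$ would be nested.
\end{proof}

\section{Families of light rays}

Put $m:=n-2$. The level sets $\Sigma_s:=\{\tau=s\}$ are spacelike. A \emph{ray} is an inextendible null pregeodesic $r$, parametrized by $\tau(r(s))=s$. By \eqref{splitting} and the completeness of $h$, it is defined on all of $\R$. The rays form a manifold $\NN$ of dimension $2m+1$, which $r\mapsto\dot r(s)$ identifies with the bundle of null directions over $\Sigma_s$. We write $\ev_s(r)=\ev(r,s):=r(s)$. Let $\lambda_r(s)$ be the affine parameter of $r$ with $\lambda_r(0)=0$ and $\lambda_r'(0)=1$, and let $k_r:=\dot r/\lambda_r'$ be the affine tangent.

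A vector $J\in T_r\NN$ defines a field $J(s):=d\ev_s(J)\in T\Sigma_s$ along $r$. Modulo $k_r$, this is the Jacobi field of a variation through null geodesics. Therefore
\[
\alpha_r(J):=g(k_r(s),J(s))
\]
does not depend on $s$. This is the contact form of $\NN$. For $J\in\ker\alpha_r$, the class of $J(s)$ in the screen bundle $k_r^\perp/\R k_r$ solves the Jacobi equation. Since $\alpha$ is a pull-back of the Liouville form, $d\alpha$ is the Wronskian of these classes:
\begin{align}
d\alpha(J_1,J_2)=g(\nabla_{k_r}J_1,J_2)-g(J_1,\nabla_{k_r}J_2),\qquad J_1,J_2\in\ker\alpha_r.\label{wronski}
\end{align}

Given $r_0\in\NN$ and $s\in\R$, choose coordinates $(u,z)\in\R^m\times\R$ on $\Sigma_s$ near $r_0(s)$ with $g(\dot r_0(s),\partial_z)>0$. For $r$ near $r_0$, the restriction of $g(\dot r(s),\cdot)$ to $T\Sigma_s$ is a positive multiple of $dz-p\cdot du$ for a unique $p\in\R^m$. We call $r\mapsto(u,z,p)$ a \emph{chart at level $s$}. In it, $\ev_s$ is the projection to $(u,z)$, and $\alpha$ is a positive multiple of $dz-p\cdot du$. For $r=(u,z,p)$ and $r'=(u',z',p')$ we set
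\[
\theta(r,r'):=z'-z-p\cdot(u'-u),\qquad\varrho(r,r'):=\max\big\{|u'-u|,\ |\theta(r,r')|^{1/2}\big\}.
\]

\begin{definition}
\begin{enumerate}[(a)]
\item A subset $\K$ of a chart is \emph{intrinsically Lipschitz} if there is $C$ with $|p'-p|\leq C\varrho(r,r')$ for all $r,r'\in\K$.
\item Let $a<b$. A set $\K\subseteq\NN$ is \emph{acyclic on $[a,b]$} if there are no $r_1,\dots,r_k\in\K$ with $r_i(a)\ll r_{i+1}(b)$ for all $i$, where $r_{k+1}:=r_1$.
\end{enumerate}
\end{definition}

On a bounded intrinsically Lipschitz set at level $s$, the map $\ev_s$ is injective and $|r'-r|\leq C'\varrho(r,r')$. The next result is a version of Mather's shortening lemma for light rays.

\begin{proposition}\label{short}
Let $a<s<b$, and fix a chart at level $s$ around $r_0$. There are a neighbourhood ${\cal U}$ of $r_0$ and a constant $C$ such that for all $r,r'\in{\cal U}$:
\begin{enumerate}[(i)]
\item if $\theta(r,r')<-C|r'-r|^2$, then $r(a)\ll r'(b)$;
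\item if $|p'-p|>C\varrho(r,r')$, then $r(a)\ll r'(b)$ and $r'(a)\ll r(b)$.
\end{enumerate}
In particular, if $\K$ is acyclic on $[a,b]$, then $\K\cap{\cal U}$ is intrinsically Lipschitz.
\end{proposition}
\begin{proof}
On a convex normal neighbourhood of $o:=r_0(s)$ consider Synge's function
\[
\sigma(x,y):=\tfrac12g(\exp_x^{-1}y,\exp_x^{-1}y).
\]
If $\zeta:[0,1]\to M$ is the geodesic from $x$ to $y$, then $d_y\sigma=g(\dot\zeta(1),\cdot)$ and $d_x\sigma=-g(\dot\zeta(0),\cdot)$. On the diagonal, $\Hess_y\sigma=g$. For a small $\ep>0$ define
\[
W(r,r'):=\sigma\big(r(s-\ep),r'(s+\ep)\big).
\]
This function is smooth near $(r_0,r_0)$, and $W(r,r')<0$ implies $r(a)\ll r'(b)$. We have $W(r,r)=0$. The differential of $W(r,\cdot)$ at $r$ is a positive multiple of $\alpha_r$, so it equals $\beta(r)(dz-p\cdot du)$ with a smooth $\beta>0$.

We claim that the Hessian of $W(r_0,\cdot)$ at $r_0$ in the variables $p'$ is negative definite if $\ep$ is small. Write $\lambda=\lambda_{r_0}$ and put
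\[
F:=\sigma(r_0(s-\ep),\cdot)-\frac{\lambda(s+\ep)-\lambda(s-\ep)}{\lambda(s+\ep)-\lambda(s)}\,\sigma(o,\cdot).
\]
Then $F$ has a critical point at $r_0(s+\ep)$, and its Hessian there tends to $g-2g=-g$ as $\ep\to0$. If $r'(s)=o$, then $\sigma(o,r'(s+\ep))=0$, and so $W(r_0,r')=F(r'(s+\ep))$. On these rays $p'\mapsto r'(s+\ep)$ is an immersion into the spacelike hypersurface $\Sigma_{s+\ep}$, because $\exp_o^{-1}$ recovers $p'$ smoothly. This proves the claim.

Fix such an $\ep$. Taylor's formula and Young's inequality give a small neighbourhood ${\cal U}$ and constants $c_1,C_1>0$ with
\[
W(r,r')\leq\beta(r)\theta(r,r')-c_1|p'-p|^2+C_1\big(|u'-u|^2+|z'-z|^2\big)
\]
for $r,r'\in{\cal U}$. This implies (i). Next, $|z'-z|\leq C_2\varrho(r,r')$ and $\theta(r',r)=-\theta(r,r')+(p'-p)\cdot(u'-u)$. Hence, with $\varrho=\varrho(r,r')$, both $W(r,r')$ and $W(r',r)$ are at most $C_3(\varrho^2+\varrho|p'-p|)-c_1|p'-p|^2$. This implies (ii).
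\end{proof}

\section{The area formula for light rays}

Let $\omega_s$ be the smooth measures on $\Sigma_s$ with $\vol=\int\omega_s\,ds$. For an $m$-dimensional subspace $H\subseteq\ker\alpha_r$ with basis $J_1,\dots,J_m$, define
\[
j(s):=\lambda_r'(s)\,|J_1(s)\wedge\dots\wedge J_m(s)|_g.
\]
Up to a positive constant, this function depends only on $H$. If $J_0\in T_r\NN$ is \emph{any} vector with $\alpha_r(J_0)=1$, then
\begin{align}
\omega_s(J_0(s),\dots,J_m(s))=j(s).\label{gram}
\end{align}
Indeed, the left-hand side is the volume spanned by $\dot r,J_0,\dots,J_m$. Among these vectors $\dot r$ is orthogonal to all except $J_0$, and $g(\dot r,J_0)=\lambda_r'$. Expanding the Gram determinant gives \eqref{gram}.

\begin{definition}
A \emph{patch} is a compact set $\K\subseteq\NN$ which is acyclic on some interval $[a,b]$ and intrinsically Lipschitz in a chart at some level $s_0\in(a,b)$. We equip it with the finite measure $\mm(D):=\omega_{s_0}(\ev_{s_0}D)$.
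\end{definition}

By Proposition \ref{short}, every compact acyclic set is a finite union of patches.

\begin{theorem}\label{area}
Let $\K$ be a patch. For $\mm$-a.e.\ $r\in\K$ there is an $m$-dimensional subspace $H_r\subseteq\ker\alpha_r$, depending on $r$ in a Borel way, whose function $j_r$ can be normalized by $j_r(s_0)=1$, such that the following holds.
\begin{enumerate}[(i)]
\item For every Borel set $Z\subseteq\K\times\R$,
\[
\vol(\ev Z)\leq\int_Zj_r(s)\,d\mm(r)\,ds,
\]
with equality if $\ev$ is injective on $Z$.
\item For a.e.\ $r$, the Wronskian \eqref{wronski} vanishes on $H_r$.
\item If $\K'\subseteq\K$ is $\sigma$-compact and acyclic on $[a',b']$, then for a.e.\ $r\in\K'$ we have $j_r>0$ on $(a',b')$.
\end{enumerate}
\end{theorem}

Continuous images of Borel sets are analytic, hence measurable, and injective continuous images are Borel. In the next three lemmas, $\K$ is only assumed to be compact and intrinsically Lipschitz at level $s_0$. For $r\in\K$ and $\delta>0$ define the \emph{plate}
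\[
P(r,\delta):=\{(u',z')\mid|u'-u|\leq\delta,\ |z'-z-p\cdot(u'-u)|\leq\delta^2\}.
\]
Its Lebesgue measure is a constant times $\delta^{m+2}$.

\begin{lemma}\label{vitali}
Let $D\subseteq\K$, and let ${\cal F}$ be a family of plates $P(r,\delta)$ with $r\in D$ and $\delta\leq1$, containing arbitrarily small plates for every $r\in D$. Then there are at most countably many disjoint plates $P(r_i,\delta_i)\in{\cal F}$ with $\sum\delta_i^{m+2}<\infty$ and
\[
\ev_{s_0}D\subseteq\bigcup_{i\leq l}P(r_i,\delta_i)\cup\bigcup_{i>l}P(r_i,C_0\delta_i)\quad\text{for every }l.
\]
The constant $C_0$ depends only on $\K$.
\end{lemma}
\begin{proof}
For any point $(u'',z'')$ we have the identity
\[
z''-z-p\cdot(u''-u)=\big[z''-z'-p'\cdot(u''-u')\big]+\theta(r,r')+(p'-p)\cdot(u''-u').
\]
Suppose that $P(r,\delta)$ meets $P(r',\delta')$ and $\delta'\leq2\delta$. Applying the identity to a common point gives $|u'-u|\leq3\delta$ and $|\theta(r,r')|\leq5\delta^2+2\delta|p'-p|$. The intrinsic Lipschitz bound now yields $|p'-p|\leq C\delta$, and then $|\theta(r,r')|\leq C\delta^2$. Using the identity again, we get $P(r',\delta')\subseteq P(r,C_0\delta)$.

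The rest is the usual proof of Vitali's theorem. Choose each plate disjoint from the previous ones, with $\delta_i$ at least half the supremum of the available sizes. The plates are disjoint and lie in a bounded set, so $\sum\delta_i^{m+2}<\infty$. A point of $\ev_{s_0}D$ outside the first $l$ plates lies in some $P(r',\delta')\in{\cal F}$ disjoint from them. This plate must meet a chosen one, since either the process stops or $\delta_i\to0$. The first one it meets has $i>l$ and $\delta'\leq2\delta_i$.
\end{proof}

Call $r\in\K$ \emph{regular} if there is a matrix $B$ such that
\begin{enumerate}[(a)]
\item $p'-p=B(u'-u)+o(\varrho(r,r'))$ as $r'\to r$ in $\K$;
\item for every $(\xi,\zeta)\in\R^m\times\R$ there are $r_\delta\in\K$ with $u_\delta-u=\delta\xi+o(\delta)$ and $\theta(r,r_\delta)=\delta^2\zeta+o(\delta^2)$ as $\delta\to0$.
\end{enumerate}
At a regular point we put $H_r:=\{(\xi,p\cdot\xi,B\xi)\mid\xi\in\R^m\}\subseteq\ker\alpha_r$. As $d\ev_{s_0}$ is injective on $H_r$, we can normalize $j_r(s_0)=1$.

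\begin{lemma}\label{regular}
Almost every $r\in\K$ is regular. Let $\K'\subseteq\K$ be compact and intrinsically Lipschitz in another chart, possibly at another level. If $r$ is regular for both sets, then the two spaces $H_r$ agree.
\end{lemma}
\begin{proof}
Property (a) holds a.e., with $B$ Borel, by Theorem \ref{rademacher}. Let $D$ be the set of $r$ such that $\ev_{s_0}\K$ fills at most the fraction $1-\ep$ of arbitrarily small plates $P(r,\delta)$. Apply Lemma \ref{vitali} to those of these plates that lie in an open set $O\supseteq\ev_{s_0}D$, and let $l\to\infty$. This shows that the outer Lebesgue measure of $\ev_{s_0}D$ is at most $(1-\ep)|O|$. As $O$ is arbitrary, it is zero. So for a.e.\ $r$ the fraction of $P(r,\delta)$ filled by $\ev_{s_0}\K$ tends to $1$, which implies (b).

By (a) and (b), $H_r$ is the set of all limits of $(r_i-r)/\delta_i$, where $r_i\in\K$, $\delta_i\to0$ and $\alpha_r(r_i-r)=O(\delta_i^2)$. A change of chart alters the tangent vector $r_i-r$ only by $O(\delta_i^2)$, so this description does not depend on the chart. Hence the space of $\K'$ is contained in that of $\K$, and both have dimension $m$.
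\end{proof}

Fix a regular $r$, a level $s$, and a chart at level $s$ around $r$, whose quantities we mark with a tilde. Let $r'\in\K$ with $\varrho(r,r')\leq\delta$. By (a),
\[
\big(u'-u,\ \theta(r,r'),\ p'-p\big)=\big(\delta\xi,\ \delta^2\zeta,\ \delta B\xi+o(\delta)\big)\quad\text{with }|\xi|,|\zeta|\leq1.
\]
The left-hand side is a coordinate system centred at $r$. The differentials of $\theta(r,\cdot)$ and $\tilde\theta(r,\cdot)$ at $r$ are both positive multiples of $\alpha_r$. Taylor's formula therefore gives a linear map $\Lambda$, a number $\chi>0$ and a quadratic form $Q$ such that
\begin{align}
\Big(\frac{\tilde u'-\tilde u}{\delta},\ \frac{\tilde\theta(r,r')}{\delta^2}\Big)=\big(\Lambda\xi,\ \chi\zeta+Q(\xi)\big)+o(1)\label{blowup}
\end{align}
as $\delta\to0$, uniformly in $r'$. Consider the linear map $J(s_0)\mapsto J(s)$ for $J\in H_r\oplus\R\partial_z$. In the coordinates $(u,\theta)$ and $(\tilde u,\tilde\theta)$ it is block triangular, with diagonal blocks $\Lambda$ and $\chi$. Let $w$ and $\tilde w$ be the coordinate densities of $\omega_{s_0}$ at $r(s_0)$ and of $\omega_s$ at $r(s)$. Then \eqref{gram} shows that
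\begin{align}
j_r(s)=\chi\,|\det\Lambda|\,\tilde w/w.\label{jdet}
\end{align}

\begin{lemma}\label{slice}
For every $s\in\R$ and every Borel set $D\subseteq\K$ we have $\omega_s(\ev_sD)\leq\int_Dj_r(s)\,d\mm(r)$, with equality if $\ev_s$ is injective on $D$.
\end{lemma}
\begin{proof}
\textbf{First step: the inequality.} Put
\[
V(r,\delta):=\omega_s\big(\ev_s\{r'\in\K\mid\varrho(r,r')\leq\delta\}\big).
\]
For arbitrary $r,r'\in\K$ with $\varrho(r,r')\leq\delta$ small, we have $|r'-r|\leq C\delta$ and $|\theta(r,r')|\leq\delta^2$, hence $\tilde\varrho(r,r')\leq C\delta$. Covering $\K$ by finitely many charts at level $s$, we obtain
\begin{align}
V(r,\delta)\leq C\delta^{m+2}\quad\text{for all }r\in\K,\ \delta>0.\label{crude}
\end{align}
Now let $r$ be regular. The image of $\{|\xi|,|\zeta|\leq1\}$ under $(\xi,\zeta)\mapsto(\Lambda\xi,\chi\zeta+Q(\xi))$ is compact, and its measure is $\chi|\det\Lambda|$ times that of $\{|\xi|,|\zeta|\leq1\}$. So \eqref{blowup} and \eqref{jdet} give
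\[
\limsup_{\delta\to0}\frac{V(r,\delta)}{\omega_{s_0}(P(r,\delta))}\leq j_r(s).
\]
Suppose that $D$ consists of regular points with $j_r(s)<j_0$, and let $O\supseteq\ev_{s_0}D$ be open. Apply Lemma \ref{vitali} to the plates in $O$ that satisfy $V(r,\delta)\leq j_0\,\omega_{s_0}(P(r,\delta))$. With \eqref{crude} we get
\[
\omega_s(\ev_sD)\leq j_0\,\omega_{s_0}(O)+C\sum_{i>l}(C_0\delta_i)^{m+2}.
\]
Hence $\omega_s(\ev_sD)\leq j_0\mm(D)$. By \eqref{crude}, the same argument applies to every $D$ if $j_0$ is a large constant, so $\mm$-null sets have null images. Partitioning $D$ according to the values of $j_r(s)$ proves the inequality.
\medskip

\noindent\textbf{Second step: equality.} By the first step we may assume that every $r\in D$ is regular with $j_r(s)>0$. Then $\Lambda$ is invertible, so the main term in \eqref{blowup} does not vanish when $\max\{|\xi|,|\zeta|\}=1$. Taking $\delta=\varrho(r,r')$, we find $\varrho(r,r')\leq C_r\tilde\varrho(r,r')$ for all $r'\in\K$ near $r$. Thus there is an integer $l$ with
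\[
|\tilde p'-\tilde p|\leq l\,\tilde\varrho(r,r')\quad\text{for all }r'\in\K\text{ with }|r'-r|<1/l.
\]
For fixed $l$ this is a closed condition on $r$. Cutting into pieces of small diameter, we cover $D$ by countably many compact sets $\K_i\subseteq\K$ that are intrinsically Lipschitz at level $s$.

On $\K_i$ consider the measure $\tilde\mm(\cdot):=\omega_s(\ev_s\,\cdot\,)$. The first step gives $\tilde\mm\leq j_r(s)\mm$. Applied to $\K_i$ with the two levels exchanged, it gives $\mm\leq\tilde\jmath_r(s_0)\tilde\mm$. The two measures therefore have the same null sets, and $\tilde\jmath_r(s_0)=1/j_r(s)$ a.e.\ by Lemma \ref{regular}. So $\tilde\mm=j_r(s)\mm$ on $\K_i$. As $\ev_s$ is injective on $D$, we can sum over a partition of $D$ subordinate to the $\K_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{area}]
Part (i) follows from Lemma \ref{slice} and Fubini's theorem.

(ii) On $\ker\alpha_r$ the form $d\alpha$ is a multiple of $\sum du_i\wedge dp_i$. So we must show that $B$ is symmetric at every regular point $r$. If it is not, there is a smooth loop $\xi:\R/\mathbb Z\to\R^m$ with $\int_0^1B\xi\cdot\xi'=1$. Let $\zeta$ be a periodic function with $\zeta'=B\xi\cdot\xi'-1$. For $i\in\mathbb Z/l\mathbb Z$, choose $r^i=r^i_\delta\in\K$ as in (b) for the point $(\xi(i/l),\zeta(i/l))$. Then
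\begin{align*}
\theta(r^i,r^{i+1})&=\theta(r,r^{i+1})-\theta(r,r^i)-(p^i-p)\cdot(u^{i+1}-u^i)\\
&=\delta^2\big(-1/l+O(l^{-2})+o(1)\big),
\end{align*}
while $|r^{i+1}-r^i|^2=\delta^2(O(l^{-2})+o(1))$. Here $o(1)$ refers to $\delta\to0$ with $l$ fixed. Take $l$ large and then $\delta$ small. By Proposition \ref{short}(i), $r^i(a)\ll r^{i+1}(b)$ for all $i$. This contradicts acyclicity.

(iii) We may assume that $\K'$ is compact. Let $r$ be regular for both $\K$ and $\K'$ at level $s_0$, and suppose that $j_r(s)=0$ for some $s\in(a',b')$. By \eqref{jdet} there is a small $\xi\neq0$ with $\Lambda\xi=0$. Put $\zeta:=-Q(\xi)/\chi$, and choose $r_\delta\in\K'$ as in (b). By \eqref{blowup}, $\tilde\varrho(r,r_\delta)=o(\delta)$. By Proposition \ref{short}, $\K'$ is intrinsically Lipschitz at level $s$ near $r$, so $|r_\delta-r|=o(\delta)$. This contradicts $\xi\neq0$.
\end{proof}

\section{Application to optimal transport}

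Let $\mu_0=\rho_0\vol$, and let $\Pi$ be a dynamical optimal coupling, not necessarily monotone. Let $\pi^0$ be the restriction of $\pi=(e_0,e_1)_\#\Pi$ to the lightlike pairs. By inner regularity we can fix a $\sigma$-compact set $G\subseteq\Gamma$ of full measure such that
\begin{itemize}
\item the endpoints of the curves in $G$ form a cyclically monotone set, which has no nested pairs if $\Pi$ is monotone;
\item the endpoints of each lightlike curve in $G$ form a pair in the support of $\pi^0$.
\end{itemize}
Let $G^0$ and $G^+$ be the sets of lightlike and of timelike curves in $G$. Both are $\sigma$-compact. The ray $r_\gamma$ carrying $\gamma\in G^0$ depends continuously on $\gamma$, by (L3).

The next proof adapts the chain argument of Kell and Suhr \cite[Section 3.1 and Theorem 2.12]{KS}; see also \cite{BPP}.

\begin{lemma}\label{nocycle}
There are no $\gamma_1\in G^0$ and $\gamma_2,\dots,\gamma_k\in G$ with $\gamma_{i+1}(0)\ll\gamma_i(1)$ for all $i$, where $\gamma_{k+1}:=\gamma_1$.
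\end{lemma}
\begin{proof}
Suppose there are, and let $(x_i,y_i)$ be their endpoints. Clearly $k\geq2$. Let $\Phi$ be the local flow of a future-directed timelike vector field $X$. Choose a small flow box $U\ni x_1$, a relatively compact neighbourhood $V$ of $y_1$ and a small $\ep>0$ such that $U\subseteq I^-(y_k)$, $V\subseteq I^+(x_2)$ and $\tau(y)-\tau(x)\geq\ep$ on $U\times V$.

Let $(x,y)\in U\times V$ be lightlike, and let $w$ be the point at level $\tau(x)+\ep$ on a null geodesic from $x$ to $y$. For small $U$ and $\ep$, the segment from $x$ to $w$ lies in a fixed convex normal neighbourhood. The vectors $\exp_x^{-1}w$ then range in a compact set of nonzero future-directed null vectors. Hence
\[
\sigma(\Phi_{-\delta}x,w)=\delta\,g(\exp_x^{-1}w,X)+O(\delta^2)\leq-c_1\delta\qquad(0<\delta\leq\delta_0)
\]
with uniform constants $c_1>0$ and $\delta_0\leq1$. Thus $d(\Phi_{-\delta}x,y)\geq\sqrt{2c_1\delta}$. It follows that
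\begin{align}
c(\Phi_{-\delta}x,y)-c(x,y)\leq C\delta-c_2\sqrt\delta,\qquad c_2>0.\label{gain}
\end{align}
For $c_q$ this is clear. For $c_*$, put $T:=\tau(y)-\tau(\Phi_{-\delta}x)\geq\ep$ and $d:=d(\Phi_{-\delta}x,y)\leq T/2$, and use $(T-d)^2\leq T^2-\ep d$. We shrink $U$ so that its orbits have parameter length at most $\delta_0$.

Since $\pi^0(U\times V)>0$, the initial points of the curves in $G^0$ from $U$ to $V$ form a set of positive volume. By Fubini's theorem it meets some orbit in a set of parameter measure $\ell>0$. For every $l$ we can therefore find endpoint pairs $(x^1,y^1),\dots,(x^l,y^l)\in U\times V$ of curves in $G^0$ with
\[
x^{i+1}=\Phi_{-\delta_i}x^i,\qquad\delta_i\geq\frac\ell{2l},\qquad\sum\delta_i\leq\delta_0.
\]
Apply \eqref{CM} to the cycle $(x^1,y^1),\dots,(x^l,y^l),(x_2,y_2),\dots,(x_k,y_k)$. By \eqref{gain}, its first $l-1$ terms add up to at most $C-c_2(l-1)\sqrt{\ell/(2l)}$. The other $k$ terms involve only causal pairs in a compact set, so they are bounded independently of $l$. For large $l$ this is a contradiction.
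\end{proof}

For rational $a<b$ let $G_{ab}:=\{\gamma\in G^0\mid\tau(\gamma(0))\leq a,\ \tau(\gamma(1))\geq b\}$, and let $\K_{ab}$ be the set of its rays. By Lemma \ref{nocycle}, the $\sigma$-compact set $\K_{ab}$ is acyclic on $[a,b]$. Consequently $G^0$ is a countable union of \emph{blocks}: compact subsets of some $G_{ab}$ whose rays form a patch $\K$. We fix such a cover. To a block we associate the compact set
\[
Z:=\{(r_\gamma,\tau(\gamma(0)))\mid\gamma\text{ in the block}\}\subseteq\K\times\R,
\]
with fibres $Z_r\subseteq\R$. By Theorem \ref{area}(i),
\begin{align}
\text{every $(\mm\otimes ds)$-null subset of $Z$ has a $\vol$-null image under }\ev.\label{principle}
\end{align}
This applies in particular to Borel subsets with countable fibres.

\begin{lemma}\label{graph}
For every $x$ outside a Borel set of volume zero the following holds.
\begin{enumerate}[(i)]
\item If a timelike curve of $G$ starts at $x$, then no other curve of $G$ does.
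\item All curves of $G^0$ starting at $x$ lie on the same ray. If there is one, then $x$ is an interior point of a curve of $G^0$ on that ray.
\item If $\Pi$ is monotone, at most one curve of $G$ starts at $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\eta\in G^+$ join $x$ to $y$. By Proposition \ref{timelike} we may assume that no other timelike curve starts at $x$.

Suppose that $x\in e_0(G^0)$. We may assume that $x$ is a density point of this set. Then some $\gamma\in G^0$ starts in $I^+(x)\cap I^-(y)$. So $\eta(0)\ll\gamma(1)$ and $\gamma(0)\ll\eta(1)$, contrary to Lemma \ref{nocycle}.

Suppose that the constant curve at $x$ is in $G$. Again we may assume that $x$ is a density point of such points. Then there are constant curves of $G$ at points $z\to x$ in any narrow coordinate cone around $\dot\eta(0)$. In case (A) we have $L_v(\dot\eta(0))\dot\eta(0)=2L(\dot\eta(0))>0$. So (L2) gives $c(z,y)\leq c(x,y)-c_1|z-x|$, while $c(x,z)=O(|z-x|^2)$. In case (B) we have $c(z,y)\leq c(x,y)+C|z-x|$, while $c(x,z)\leq-c_1|z-x|^q$. In both cases $c(x,z)+c(z,y)<c(x,y)+c(z,z)$ for $z$ close to $x$, contrary to \eqref{CM}.

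(ii) For each block, the points $(r,\min Z_r)$ form a Borel set whose image is null by \eqref{principle}. Let $x$ avoid these images, and let $\gamma\in G^0$ start at $x$. A block containing $\gamma$ then contains a curve on the same ray that starts earlier. That curve ends at a level $\geq b>\tau(x)$, so it has $x$ as an interior point. If this happened for two different rays, the two curves would cross at $x$. By the corner, each would start in the chronological past of the end of the other. This contradicts Lemma \ref{nocycle}.

(iii) Fix a block. Consider the Borel set of $(r,s)\in Z$ such that $r(s)$ lies outside the null sets removed so far and two different curves of $G$ start there. Both curves lie on $r$, one of them possibly constant, so their final levels bound a nonempty open interval. As there are no nested pairs, for fixed $r$ the intervals belonging to different $s$ are disjoint. The set thus has countable fibres, and \eqref{principle} applies.
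\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\noindent\textbf{First step: existence and uniqueness.} By Lemma \ref{existence} a monotone $\Pi$ exists. By Lemma \ref{graph}(iii), every monotone $\Pi$ is induced by a Borel map $x\mapsto\gamma_x$. Let $\Pi_1,\Pi_2$ be monotone, and choose $G$ for their average, which is optimal. In case (A) the average is monotone and hence induced by a map. So $\Pi_1=\Pi_2$.

In case (B), Lemma \ref{graph}(i) shows that $\Pi_1$ and $\Pi_2$ agree on $G^+$. Their restrictions $\Pi_1',\Pi_2'$ to $G\setminus G^+$ thus have the same marginals $\nu_0$ and $\nu_1$. Let $Y$ be the set of interior points of curves in $G^0$. By Lemma \ref{graph}(ii), $\Pi_i'$-a.e.\ curve starting outside $Y$ is constant. It remains to compare the curves that start in $Y$.

If $\eta\in G^0$ contains an interior point of $\gamma\in G^0$, possibly as an endpoint, then $r_\eta=r_\gamma$. Otherwise $(\gamma(0),\eta(1))$ and $(\eta(0),\gamma(1))$ would both be causal and one of them chronological, contradicting \eqref{CM} for $c_q$. So every $x\in Y$ determines a ray $r$. Take the union of the open intervals $(\tau(\gamma(0)),\tau(\gamma(1)))$ over all $\gamma\in G^0$ on $r$, and let $I(x)$ be its component containing $\tau(x)$. The map $R(x):=(r,\inf I(x),\sup I(x))$ is Borel on $Y$, since $G^0$ is $\sigma$-compact.

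For $\gamma\in G\setminus G^+$ with $\gamma(0)\in Y$, the observation above leaves two possibilities. Either $\gamma(1)\in Y$ and $R(\gamma(1))=R(\gamma(0))$, or $\gamma(1)\notin Y$ and $\tau(\gamma(1))=\sup I(\gamma(0))$. Therefore the law of $(R(\gamma(0)),\tau(\gamma(1)))$ under $\Pi_i'|_{\{\gamma(0)\in Y\}}$ is the sum of two measures. One is $(R,\tau)_\#(\nu_1|_Y)$. The other is $R_\#(\nu_0|_Y)-R_\#(\nu_1|_Y)$, placed at the upper ends of the intervals. This sum does not depend on $i$, and neither does the law of $(R(\gamma(0)),\tau(\gamma(0)))$.

Now disintegrate with respect to $R(\gamma(0))$. The conditional laws of $(\tau(\gamma(0)),\tau(\gamma(1)))$ for $i=1,2$ are nondecreasing couplings on the real line with the same marginals, so they coincide. Since the ray and the two levels determine $\gamma$, we get $\Pi_1=\Pi_2$.
\medskip

From now on $\Pi$ is monotone. By Lemma \ref{graph}(iii) we may choose $G$, and then its blocks, so that $e_0$ is injective on $G$. If $\mu_1$ is absolutely continuous, reversing the time orientation shows that we may also take $e_1$ to be injective on $G$.
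\medskip

\noindent\textbf{Second step: the Jacobian.} We construct a Borel set $G'\subseteq G$ of full measure and functions $\JJ_\gamma$ as in (iii), positive on $[0,1)$, such that
\begin{align}
\vol(e_tD)=\int_{e_0D}\JJ_{\gamma_x}(t)\,d\vol(x)\label{change}
\end{align}
for every $t\in[0,1]$ and every Borel set $D\subseteq G'$ on which $e_t$ is injective. It suffices to do this on each piece of a countable Borel partition of $G$. For constant curves it is trivial, and for $G^+$ it is Proposition \ref{timelike}. So we consider a block.

The block is homeomorphic to $Z$. Let $T_r(s)$ be the final level of the curve corresponding to $(r,s)\in Z$. This function is continuous on $Z$, and nondecreasing on each $Z_r$ because there are no nested pairs. By \eqref{principle} we may discard an $(\mm\otimes ds)$-null Borel subset of $Z$. We thus restrict ourselves to points $(r,s)$ with the following properties:
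\begin{itemize}
\item $s$ is a density point of $Z_r$, and $T_r$ has a finite derivative $T_r'(s)\geq0$ relative to $Z_r$;
\item the Wronskian vanishes on $H_r$;
\item $j_r>0$ on $(a',b')$ for all rational $a'<b'$ with $r\in\K_{a'b'}$.
\end{itemize}
The last two hold a.e.\ by Theorem \ref{area}. The third says that $j_r>0$ at the levels of all interior points of curves of $G^0$ on $r$. As $s>\min Z_r$, the level $s$ is one of them. Hence $j_r>0$ on $[s,T_r(s))$.

Put $\phi(s):=s$ in case (A) and $\phi:=\lambda_r$ in case (B). The curve corresponding to $(r,s)$ is $\gamma(t)=r(S_t)$, where $S_t=S_t(r,s)$ is defined by
\[
\phi(S_t)=(1-t)\phi(s)+t\,\phi(T_r(s)).
\]
Differentiating in $s$ gives
\[
\partial_sS_t=(1-t+\kappa t)\frac{\phi'(s)}{\phi'(S_t)},\qquad\kappa:=\frac{\phi'(T_r(s))\,T_r'(s)}{\phi'(s)}\geq0.
\]
Define $\JJ_\gamma(t):=j_r(S_t)\,\partial_sS_t/j_r(s)$. This is positive for $t<1$. Let $Z_D\subseteq Z$ correspond to $D$. Theorem \ref{area}(i) and the one-dimensional change of variables on each fibre give
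\[
\vol(e_tD)=\int_{Z_D}j_r(S_t)\,\partial_sS_t\,d\mm\,ds=\int_{Z_D}\JJ_\gamma(t)\,j_r(s)\,d\mm\,ds.
\]
Since $\ev$ is injective on $Z$, a second application of Theorem \ref{area}(i) turns the last integral into the right-hand side of \eqref{change}.

As $j_r(s)>0$, there is a basis of $H_r$ that is orthonormal at level $s$. It defines a matrix solution $A$ of the Jacobi equation on the screen bundle with $A(0)=\Id$. Its Wronskian vanishes, so $A'(0)$ is symmetric. With $\lambda(t):=\lambda_r(S_t)-\lambda_r(s)$ we have
\[
\frac{j_r(S_t)}{j_r(s)}=\frac{\lambda_r'(S_t)}{\lambda_r'(s)}\det A(\lambda(t)),\qquad\frac{\dot\lambda(t)}{\dot\lambda(0)}=\frac{\lambda_r'(S_t)\,\phi'(s)}{\lambda_r'(s)\,\phi'(S_t)}.
\]
No absolute value is needed, because the determinant does not vanish for $t<1$. This proves \eqref{nullJ}.
\medskip

\noindent\textbf{Third step: the densities.} Define a measure on $G'$ by $\nu(D):=\vol(e_0D)$. Then $\Pi=(\rho_0\circ e_0)\,\nu$. For $t<1$ the map $e_t$ is injective on $G'$ by Lemma \ref{crossing}. So \eqref{change} says that $e_t$ pushes $\JJ_\gamma(t)\,\nu$ forward to the restriction of $\vol$ to $e_tG'$. Since $\JJ_\gamma(t)>0$, the measure $\mu_t$ is absolutely continuous and \eqref{MA} holds.

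If $\mu_1$ is absolutely continuous, then $e_1$ is injective too. By \eqref{change}, the curves with $\JJ_\gamma(1)=0$ end in a set of volume zero, so they form a $\Pi$-null set. The same argument then applies at $t=1$. \qed

\subsection*{Proof of Theorem \ref{entropy}}

(i) Put $f_\gamma:=-\log\JJ_\gamma$. For $\Pi$-a.e.\ $\gamma$ this function is smooth on $[0,1]$, and $f_\gamma(0)=0$. If $\gamma$ is lightlike, we can take $\lambda(t)=t$ in \eqref{nullJ}. The block diagonal matrix
\[
U:=\operatorname{diag}\Big(\frac{\kappa-1}{1-t+\kappa t},\ A'A^{-1}\Big)
\]
is symmetric and of size $n-1$. The trace of the curvature operator on the screen bundle is $\Ric(\dot\gamma,\dot\gamma)$. So $f_\gamma'=-\tr U$ and $f_\gamma''=\tr U^2+\Ric(\dot\gamma,\dot\gamma)$, and therefore
\begin{align}
f_\gamma''\geq(f_\gamma')^2/N+\Ric(\dot\gamma,\dot\gamma)\label{pointwise}
\end{align}
with $N=n-1$. For constant curves \eqref{pointwise} is trivial. For timelike curves it holds with $N=n$ by Proposition \ref{timelike}.

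By (L3), all the curves and their velocities stay in a compact set. Thus $f_\gamma''\geq-C$ uniformly, and $E$ is bounded below by Jensen's inequality. By \eqref{MA}, $f_\gamma(1)=\log\rho_1(\gamma(1))-\log\rho_0(\gamma(0))$ is $\Pi$-integrable. Since $f_\gamma(t)\leq tf_\gamma(1)+C$, the identity
\[
E(t)=E(0)+\int f_\gamma(t)\,d\Pi
\]
is meaningful and shows that $f_\gamma(t)$ is integrable for each $t$. By semiconvexity, a multiple of $1+|f_\gamma(\frac12)|+|f_\gamma(1)|$ bounds $|f_\gamma|$ on $[0,1]$ and $|f_\gamma'|$ on any compact subinterval of $(0,1)$. So $E$ is continuous and $E'=\int f_\gamma'\,d\Pi$. Tonelli's theorem, applied to $f_\gamma''+C\geq0$, shows that $E'$ is locally absolutely continuous with $E''=\int f_\gamma''\,d\Pi$ a.e. Now \eqref{pointwise} and Jensen's inequality give \eqref{convex}. For null related measures the timelike curves have measure zero, so we may take $N=n-1$.
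\medskip

(ii) The first condition implies the second by (i), and the second clearly implies the third. Suppose that $\Ric(v,v)<0$ for a future-directed null vector $v\in T_oM$.

On a spacelike hypersurface through $o$ prescribe the function $g(v,\exp_o^{-1}\cdot\,)$. The method of characteristics extends it to a smooth solution $\psi$ of $g(\nabla\psi,\nabla\psi)=0$ with $\nabla\psi(o)=v$, defined on a causally convex neighbourhood $O$ of $o$. At $o$, the Hessian of $\psi$ vanishes on the tangent space of the hypersurface, and $\Hess\psi(v,\cdot)=0$ by the equation. So $\Hess\psi(o)=0$.

Let $\Phi_t$ be the flow of $\ep\nabla\psi$. Its orbits are affinely parametrized null geodesics. Along an orbit, $f_x(t):=-\log\det d\Phi_t(x)$ satisfies
\[
f_x''=\ep^2\big(\tr(\nabla\nabla\psi)^2+\Ric(\nabla\psi,\nabla\psi)\big).
\]
This is negative on $[0,1]$ if $\ep$ is small and $x$ lies in a small ball around $o$. Let $\mu_0$ be the uniform measure on this ball and $\mu_1:=(\Phi_1)_\#\mu_0$.

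For $x,y\in O$, the relation $x\leq y$ implies $\psi(y)\leq\psi(x)$, with equality only if $y$ lies on the forward orbit of $x$. The inequality is strict if $x\ll y$. Since $\int\psi\,d\mu_0=\int\psi\,d\mu_1$, the two measures are null related. The orbits therefore define a dynamical optimal coupling. It is monotone because $\Phi_1$ preserves the order on each orbit. By uniqueness it is $\Pi$. Hence $E(t)=E(0)+\int f_x(t)\,d\mu_0(x)$ is strictly concave, and the third condition fails. \qed

\begin{remark}
The value $N=n-1$ is optimal. In Minkowski space, take a smooth density supported away from the time axis. Move each point along the outgoing radial light ray until its distance from the axis has doubled. Then $\JJ_\gamma(t)=(1+t)^{n-1}$, and $e^{-E/(n-1)}$ is affine and not constant.
\end{remark}

\subsection*{Proof of Theorem \ref{example}}

Intrinsically regular graphs in the Heisenberg group are known to be very irregular in the Euclidean sense \cite{KSC}. We give a direct construction with convex wave fronts. For $\vartheta\in\R/2\pi\mathbb Z$ and $w\in[2,3]$ let
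\[
F(\vartheta,w):=w+\sum_{k\geq1}4^{-k}10^{-6k}\sin\big(400^k\vartheta+10^{6k}w\big).
\]
The series for $F,F_w,F_\vartheta$ and $F_{\vartheta\vartheta}$ converge uniformly. Both $F$ and its partial sums satisfy $\frac23\leq F_w\leq\frac43$ and $F+F_{\vartheta\vartheta}>1$. So $F(\cdot,w)$ is the support function of a strictly convex body $K_w\subseteq\R^2$ with $C^1$ boundary, and $K_w\subseteq\operatorname{int}K_{w'}$ for $w<w'$. Write $e(\vartheta):=(\cos\vartheta,\sin\vartheta)$, and for $s\geq0$ put
\[
\Psi(s,\vartheta,w):=\big(s,\ (F+s)\,e(\vartheta)+F_\vartheta\,e'(\vartheta)\big)\in\R^{1,2}.
\]
For fixed $s$ and $w$ this parametrizes the boundary of $K_w+s\mathbb D$, where $\mathbb D$ is the closed unit disc. Thus $\Psi$ is continuous and injective. For a partial sum of $F$, its Jacobian is $(F+F_{\vartheta\vartheta}+s)F_w$. Passing to the uniform limit, we see that $\Psi$ maps the measure $(F+F_{\vartheta\vartheta}+s)F_w\,ds\,d\vartheta\,dw$ to Lebesgue measure on its image.

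Let $\mu_0$ be the uniform measure on $\Psi(\{0\leq s\leq1\})$. Define
\[
T(\Psi(s,\vartheta,w)):=\Psi(s+2,\vartheta,w)=\Psi(s,\vartheta,w)+2(1,e(\vartheta)),
\]
and $\mu_1:=T_\#\mu_0$. The density of $\mu_1$ is continuous and positive on its support.

If $\Psi(s,\vartheta,w)\leq\Psi(s',\vartheta',w')$, then the spatial part of the second point lies in $K_w+s'\mathbb D$. So $w'\leq w$, and $w'<w$ if the points are chronologically related. As $w$ has the same mean under both measures, they are null related. The coupling induced by $T$ is therefore $c_q$-optimal. It is monotone, since all its pairs have the same time difference. The $c_*$-optimal coupling is also causal and monotone. By Theorem \ref{main}(i), $T$ is thus the optimal map for both costs.

It remains to show that $e(\vartheta)$, as a function of the spacetime point $(s,y)=\Psi(s,\vartheta,w)$, is not Lipschitz on any set of positive volume. Suppose it is, on a set that we may take to be compact. Then $F=y\cdot e(\vartheta)-s$ is Lipschitz there. So is $w$, because $F_w\geq\frac23$ and $F_\vartheta$ is bounded. Hence $\Psi^{-1}$ is Lipschitz on this set, and its image has positive measure. By the area formula and \cite[3.2.2]{Federer}, $\Psi^{-1}$ is bi-Lipschitz on a subset of positive measure. Consequently $F_\vartheta=y\cdot e'(\vartheta)$ is a Lipschitz function of $(s,\vartheta,w)$ on a set of positive measure. By Fubini's theorem there is a $\vartheta$ such that
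\[
f(w):=F_\vartheta(\vartheta,w)=\sum_{k\geq1}10^{-4k}\cos\big(400^k\vartheta+10^{6k}w\big)
\]
is Lipschitz on a set $W\subseteq(2,3)$ of positive measure.

Let $w\in W$ be a density point. On at least a third of the interval $[w,w+2\pi10^{-6k}]$, the $k$-th cosine differs from its value at $w$ by at least $\frac12$. For large $k$ this part of the interval contains a point $w'\in W$. We estimate the terms of index less than $k$ by their Lipschitz constants, and those of index greater than $k$ by their size. This gives
\[
|f(w')-f(w)|\geq10^{-4k}\Big(\frac12-\frac{2\pi}{99}-\frac2{9999}\Big)\geq\frac{100^k}{6\pi}\,|w'-w|,
\]
which is impossible for large $k$. The statement on approximate differentiability follows from \cite[3.1.8]{Federer}. \qed

\section{Appendix}

\subsection{Intrinsic Lipschitz graphs}

We use the extension theorem and the Rademacher theorem of Vittone \cite[Theorems 1.5 and 1.1]{Vittone} in the following form.

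\begin{theorem}[Vittone]\label{rademacher}
Let $m\geq1$, and let $\K\subseteq\R^m\times\R\times\R^m$ satisfy $|p'-p|\leq C\varrho(r,r')$ for all $r,r'\in\K$. Then there is a Borel matrix field $B$ on $\R^m\times\R$ such that
\[
p'-p=B(u,z)(u'-u)+o(\varrho(r,r'))\quad\text{as }r'\to r\text{ in }\K
\]
for all $r=(u,z,p)\in\K$ with $(u,z)$ outside a Lebesgue null set.
\end{theorem}

To compare this with the formulation in \cite{Vittone}, write the Heisenberg group $\mathbb H^m$ as $\R^m\times\R\times\R^m$ with the product
\[
(u,z,p)(u',z',p')=(u+u',\ z+z'+p\cdot u',\ p+p')
\]
and the dilations $(\delta u,\delta^2z,\delta p)$. It splits into the normal subgroup $\mathbb W=\{p=0\}$ and the horizontal subgroup $\mathbb V=\{u=0,z=0\}$ of dimension $m$. Since $(u,z,0)(0,0,p)=(u,z,p)$, intrinsic graphs over $\mathbb W$ are ordinary graphs. Moreover
\[
r^{-1}r'=(u'-u,\ \theta(r,r'),\ 0)\,(0,0,p'-p).
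\]
So our hypothesis is the cone condition that defines intrinsic Lipschitz graphs. By \cite[Theorem 1.5]{Vittone}, $\K$ is contained in an intrinsic Lipschitz graph over all of $\mathbb W$. By \cite[Theorem 1.1]{Vittone}, at almost every point the blow-ups of this graph converge locally uniformly to a graph which is a homogeneous subgroup containing the centre. Such a graph has the form $p=Bu$. The field $B$ is a.e.\ a limit of continuous difference quotients, so it can be taken to be Borel.

\subsection{The timelike part}

The following is essentially contained in \cite{CMS,FF,McCann}. We include a proof that covers both costs and needs no global dual solution.

\begin{proposition}\label{timelike}
Let $G^+$ be a $\sigma$-compact set of timelike minimizers whose endpoints form a cyclically monotone set. After removing the curves that start in a suitable Borel set of volume zero, $e_0$ is injective on $G^+$, and $x\mapsto\gamma_x(t)$ has an approximate Jacobian $\JJ_{\gamma_x}(t)$ at every $x\in e_0G^+$. It is smooth in $t\in[0,1]$ and positive for $t<1$. Formula \eqref{change} holds for Borel sets $D\subseteq G^+$ on which $e_t$ is injective. In case (B), \eqref{pointwise} holds with $N=n$.
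\end{proposition}
\begin{proof}
Fix a countable base of relatively compact coordinate balls. Let $U$ be one of them and $V$ a finite union of them, with $\overline U\times\overline V\subseteq I^+$. On $U\times V$ the cost is bounded and uniformly semiconcave in the first variable. Apply Rockafellar's construction \cite[proof of Theorem 5.10]{Villani} to the endpoint pairs of $G^+$ that lie in $U\times V$. It yields a finite function $\varphi$ on $U$ such that $\varphi+c(\cdot,y)$ is minimal at $x$ for every such pair $(x,y)$. This function is a supremum of functions $\text{const}-c(\cdot,y)$ with $y\in V$, so it is semiconvex.

By Alexandrov's theorem \cite[Theorem 14.25]{Villani}, outside a null set $\varphi$ has a second order expansion and $d\varphi$ is differentiable with symmetric derivative. We remove these null sets for all the countably many pairs $(U,V)$. We also remove those initial points of curves from $U$ to $V$ that are not density points of the set of such initial points.

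If $\gamma\in G^+$ runs from $x\in U$ to $y\in V$, then (L2) gives $d_x\varphi=L_v(\dot\gamma(0))$. This determines $\gamma$. Any two timelike curves starting at $x$ belong to a common pair $(U,V)$, so $e_0$ is injective. Moreover $\gamma_x(t)=F_t(x)$, where $F_t$ is the composition of $d\varphi$ with the inverse Legendre transform, the Euler--Lagrange flow and the projection to $M$. Hence $F_t$ is differentiable at $x$, and $dF_t(x)$ is smooth in $t$. Let $\JJ_\gamma(t)$ be its determinant with respect to $\vol$. Once we know that $\JJ_\gamma>0$ on $[0,1)$, the classical area formula gives \eqref{change}.

Let $0<t<1$, and let $c^t$ denote the minimal action in time $t$. It equals $c/t$ in case (A) and $t^{1-q}c$ in case (B). A proper subsegment of $\gamma$ is the only maximizing geodesic between its ends, and these are not conjugate \cite[Chapter 9]{BEE}. So $c^t$ is smooth near $(x,\gamma(t))$ with invertible mixed Hessian, and $c^{1-t}$ is smooth near $(\gamma(t),y)$. The function
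\[
(x',z)\mapsto\varphi(x')+c^t(x',z)+c^{1-t}(z,y)
\]
is minimal at $(x,\gamma(t))$, so its Hessian there is nonnegative. Suppose that $dF_t(x)\xi=0$. Differentiating the relation $d_{x'}\varphi+\partial_xc^t(x',F_t(x'))=0$ shows that the $x'x'$-block of this Hessian annihilates $\xi$. By nonnegativity the mixed block does too, and so $\xi=0$. Thus $\JJ_\gamma$ does not vanish on $[0,1)$, and $\JJ_\gamma(0)=1$.

In case (B), write $A(t):=dF_t(x)$ in a parallel frame. Then $A''+{\cal R}A=0$ with ${\cal R}=R(\cdot,\dot\gamma)\dot\gamma$, and $A(0)=\Id$. Along $\gamma$ the form
\[
L_{vv}=|\dot\gamma|_g^{q-2}\big(g+(2-q)|\dot\gamma|_g^{-2}\,\dot\gamma^\flat\otimes\dot\gamma^\flat\big)
\]
is parallel and positive definite. The operator ${\cal R}$ is self-adjoint for it. So is $A'(0)$, because $L_{vv}A'(0)=\Hess\varphi$. Hence $A'A^{-1}$ is self-adjoint for $t<1$, and
\[
f_\gamma''=\tr(A'A^{-1})^2+\Ric(\dot\gamma,\dot\gamma)\geq(f_\gamma')^2/n+\Ric(\dot\gamma,\dot\gamma).\qedhere
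\]
\end{proof}

\end{document}
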